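\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the threshold hierarchy for isolated cuts\\ with geometric edge weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Give the $i$-th edge of $K_n$, in lexicographic order, the weight $r^{N-i}$, where
$N=\binom n2$ and $r>1$. Mari\'c proved that for $n\ge 6$ a decreasing sequence of
thresholds in $(1,2)$ determines which of the \emph{isolated cuts}
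$C_k=\{1,\dots,k\}\mid\{k+1,\dots,n\}$, $k\le\lfloor n/2\rfloor$, is heaviest.

We give a short, self-contained proof. Each edge weight is a product of two factors, one
for each endpoint. As a result, the ratio of weight gained to weight lost in passing from
$C_k$ to $C_{k+1}$ is visibly decreasing in both $k$ and $r$. The uniqueness of the
thresholds, their order and the optimality among isolated cuts all follow from this fact.
The proof covers every $n\ge4$ and all $n-1$ isolated cuts. The same ratio shows that, for
fixed $k$ and $n\to\infty$, the $k$-th threshold satisfies $r_k(n)-1\sim(\ln n)/(kn)$.
\end{abstract}

\vspace{1em}
\noindent\textbf{Keywords:} Maximum cut, geometric weights, isolated cuts, threshold
polynomials, parametric optimization

\noindent\textbf{2020 Mathematics Subject Classification:} Primary 05C22; Secondary 90C27
\vspace{1em}

\section{Introduction}

A cut of a weighted graph splits its vertices into two classes, and its weight is the sum
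of the weights of the edges joining the classes. Max-Cut asks for a heaviest cut. When the
weights depend on a parameter, one would also like to know where the answer changes.

Mari\'c~\cite{maric} considered this question for the complete graph $K_n$ whose
$N=\binom n2$ edges
\[
(1,2),(1,3),\ldots,(1,n),(2,3),\ldots,(n-1,n)
\]
carry the weights $r^{N-1},r^{N-2},\ldots,1$, in this order. The main result of that paper
\cite[Theorem~4.10]{maric} concerns the \emph{isolated cuts}
$C_k=\{1,\dots,k\}\mid\{k+1,\dots,n\}$. For $n\ge6$ there are thresholds
\[
2>r_1(n)>r_2(n)>\cdots>r_{\lfloor n/2\rfloor-1}(n)>1
\]
such that, as $r$ decreases from $2$ to $1$, the heaviest of
$C_1,\dots,C_{\lfloor n/2\rfloor}$ is at first $C_1$ and changes from $C_k$ to $C_{k+1}$
at $r_k(n)$.

The proof in~\cite{maric}, the only earlier one we know, studies the \emph{difference}
$P^{n,k}$ of the weights of $C_k$ and $C_{k+1}$. A concatenation lemma for cut vectors
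gives a recursion from $(n,k)$ to $(n-1,k-1)$, which ends in an explicit base case. An
exponent separation lemma and Descartes' rule of signs show that each threshold is unique.
The thresholds are then ordered by the inequality $rP^{n,k+1}>P^{n,k}$, which is reduced
by the recursion to a calculation for $k=1$.

We work with a \emph{ratio} instead. The weight of an edge $(i,j)$ factors as
$u_i\,r^{n-j}$, where $u_i=r^{\binom{n-i}2}$. Hence, in passing from $C_k$ to $C_{k+1}$,
\[
\frac{\text{weight gained}}{\text{weight lost}}
=\frac{u_{k+1}}{u_1+\cdots+u_k}\,\bigl(r^{-1}+r^{-2}+\cdots+r^{-(n-k-1)}\bigr).
\]
This expression decreases in both $k$ and $r$, and that observation replaces all the steps
just listed. It proves the theorem for every $n\ge4$, and shows that between thresholds
$C_k$ is strictly heavier than every other isolated cut. As in~\cite[Theorem~4.10]{maric},
the comparison is among isolated cuts only.

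Three elementary steps are shared with~\cite{maric}: listing the edges on which $C_k$ and
$C_{k+1}$ differ, evaluating at $r=1$ and $r=2$, and chaining comparisons of consecutive
cuts. The exponent formula behind the factorization is the usual ranking of pairs in the
combinatorial number system~\cite[Section~7.2.1.3]{knuth}. Tracking a maximizer by showing
that comparisons change sign only once is a standard idea in monotone comparative statics;
see Milgrom and Shannon~\cite{milgrom}. No result from these works is needed in the proofs.

\medskip
\noindent\textbf{Plan of the paper.}
Section~\ref{sec:prelim} gives the definitions and the factorization.
Section~\ref{sec:ratio} proves the main result and then, as a separate application,
finds the asymptotics of $r_k(n)$ for fixed $k$.
Section~\ref{sec:conclusion} comments on other weights and on non-isolated cuts.

\section{Preliminaries}\label{sec:prelim}

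Throughout, $n\ge4$, $h=\lfloor n/2\rfloor$ and $r\ge1$. The exponent of $r$ in the weight
of an edge is the number of edges that come after it. The edge $(i,j)$, $i<j$, is followed
by the $n-j$ edges $(i,j')$ with $j'>j$ and by the $\binom{n-i}{2}$ edges inside
$\{i+1,\dots,n\}$. Its weight is therefore
\begin{equation}\label{eq:product}
w(i,j)=u_i\,r^{n-j},\qquad\text{where } u_i=r^{\binom{n-i}{2}}.
\end{equation}
The exponent of $u_i$ does not increase with $i$, so $u_1\ge u_2\ge\cdots\ge u_{n-1}$.

\begin{definition}
For $1\le k\le n-1$, the \emph{$k$-isolated cut} $C_k$ separates $\{1,\dots,k\}$ from the
remaining vertices. Its weight is $W(C_k;r)=\sum_{i\le k<j}w(i,j)$.
\end{definition}

\begin{definition}
For $1\le k\le n-2$, the \emph{threshold polynomial} of~\cite{maric} is
$P^{n,k}(r)=W(C_k;r)-W(C_{k+1};r)$.
\end{definition}

\section{Ratio Characterization}\label{sec:ratio}

\subsection{The Gain-to-Loss Ratio}

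For $1\le k\le n-2$ and $r\ge1$, put
\begin{equation}\label{eq:ratio}
\rho_k(r)=\frac{u_{k+1}}{u_1+\cdots+u_k}\,\bigl(r^{-1}+r^{-2}+\cdots+r^{-(n-k-1)}\bigr).
\end{equation}

\begin{lemma}[Monotone Ratio]\label{lem:ratio}
In this range of $k$ and $r$:
\begin{enumerate}
\item[(a)] $W(C_{k+1};r)-W(C_k;r)$ is a positive multiple of $\rho_k(r)-1$;
\item[(b)] $\rho_k(r)$ is strictly decreasing in $k$ and strictly decreasing in $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Moving vertex $k+1$ to the other side turns $C_k$ into $C_{k+1}$. The cut gains the
edges $(k+1,j)$ with $j>k+1$ and loses the edges $(i,k+1)$ with $i\le k$.
By~\eqref{eq:product}, the weights gained and lost are
\[
G=u_{k+1}\,(r^{n-k-2}+\cdots+r^0)\qquad\text{and}\qquad L=(u_1+\cdots+u_k)\,r^{n-k-1}.
\]
Thus $G/L=\rho_k(r)$, and $G-L=L\,(\rho_k(r)-1)$.

(b) When $k$ increases by one, the numerator in~\eqref{eq:ratio} does not increase, the
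denominator gains a term, and the sum in parentheses loses a term. When $r$ increases, the
sum in parentheses strictly decreases. The fraction does not increase, because its
reciprocal $\sum_{i\le k}u_i/u_{k+1}$ is a sum of powers of $r$ with nonnegative exponents.
\end{proof}

\begin{example}
For $n=7$ and $k=2$ we have $G=r^9+r^8+r^7+r^6$ and $L=r^{19}+r^{14}$, so
\[
\rho_2(r)=\frac{r^{-1}+r^{-2}+r^{-3}+r^{-4}}{r^9+r^4}.
\]
\end{example}

\subsection{The Hierarchy of Thresholds}

\begin{theorem}[Unique and Ordered Thresholds]\label{thm:thresholds}
Let $n\ge4$. For $1\le k\le h-1$, the polynomial $P^{n,k}$ has exactly one root
$r_k=r_k(n)$ in $[1,\infty)$, and $2>r_1>r_2>\cdots>r_{h-1}>1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ratio}(a), the roots in question are the solutions of $\rho_k(r)=1$.
Since $2k\le n-2$ and $u_{k+1}\le u_1$,
\[
\rho_k(1)=\frac{n-k-1}{k}>1,\qquad \rho_k(2)<\frac12+\frac14+\cdots=1.
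\]
As $\rho_k$ is continuous and strictly decreasing, there is exactly one solution $r_k$,
and it lies in $(1,2)$. For $k\le h-2$ we have $\rho_{k+1}(r_k)<\rho_k(r_k)=1$, so
$r_{k+1}<r_k$.
\end{proof}

To include the two outer intervals, set $r_h=1$ and $r_0=\infty$. (The choice $r_0=2$
in~\cite{maric} gives a smaller first interval.)

\begin{theorem}[Main result: the heaviest isolated cut]\label{thm:main}
Let $n\ge4$, $1\le k\le\lfloor n/2\rfloor$ and $r\in(r_k,r_{k-1})$. Then
$W(C_k;r)>W(C_j;r)$ for every $j\in\{1,\dots,n-1\}$ other than $k$.
\end{theorem}

\begin{proof}
We have $\rho_k(r_k)\le1$: equality holds if $k<h$, and $\rho_h(1)=(n-h-1)/h\le1$.
By Lemma~\ref{lem:ratio}(b),
\[
\rho_j(r)>\rho_{k-1}(r_{k-1})=1\quad(1\le j<k),\qquad
\rho_j(r)<\rho_k(r_k)\le1\quad(k\le j\le n-2).
\]
By Lemma~\ref{lem:ratio}(a), the weights $W(C_j;r)$ therefore increase strictly up to
$j=k$ and decrease strictly from there on.
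\end{proof}

\begin{remark}
At a threshold $r=r_k$, $1\le k\le h-1$, we have $\rho_j>1$ for $j<k$, $\rho_k=1$, and
$\rho_j<1$ for $j>k$. The heaviest isolated cuts are then exactly $C_k$ and $C_{k+1}$.
\end{remark}

\subsection{Scaling Law}

The proof of the main result is complete. The ratio also recovers the limit $r_k(n)\to1$
of~\cite[Theorem~4.9(b)]{maric}, together with its rate.

\begin{proposition}\label{prop:scaling}
For fixed $k\ge1$ and $n\to\infty$,
\[
r_k(n)-1=\frac{\ln n+O_k(\ln\ln n)}{kn}.
\]
\end{proposition}

\begin{proof}
Put $t=\ln r_k(n)$, $m=n-k-1$ and $D=\binom{n-1}2-\binom m2=km+\binom k2$. At $r=r_k(n)$,
the largest of the $k$ terms of $\sum_{i\le k}u_i/u_{k+1}$ is $u_1/u_{k+1}=e^{Dt}$.
Hence the equation $\rho_k=1$ gives
\[
e^{Dt}\le\sum_{j=1}^{m}e^{-jt}\le k\,e^{Dt}.
\]
The sum is less than $n$, so $mt\le Dt<\ln n$. Each term with $j\le m/\ln n$ is therefore
at least $1/e$, and the right-hand inequality yields
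$e^{Dt}\ge\lfloor m/\ln n\rfloor/(ek)$. Thus $Dt=\ln n+O_k(\ln\ln n)$. The claim follows
from $D=kn+O_k(1)$ and $r_k(n)-1=t+O(t^2)$.
\end{proof}

For fixed $k$, the heuristic approximation to $r_k(n)-1$ in~\cite[Section~4.4]{maric} is
asymptotic to $2\ln n/((k+2)n)$. By Proposition~\ref{prop:scaling}, it has the correct
order of magnitude, but its leading constant is correct only for $k=2$.

\section{Conclusion}\label{sec:conclusion}

The phase diagram of the isolated cuts comes from one function that is monotone in two
variables. The proofs of Lemma~\ref{lem:ratio} and Theorems~\ref{thm:thresholds}
and~\ref{thm:main} use nothing about the exponents $\binom{n-i}2$ except that they do not
increase with $i$. These three statements therefore hold for all weights
$w(i,j)=r^{a_i+n-j}$, $i<j$, with integers $a_1\ge\cdots\ge a_{n-1}\ge0$, on taking
$u_i=r^{a_i}$. This gives further weight families with the same threshold structure, as
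asked for in~\cite[Section~6]{maric}.

Mari\'c also conjectures that for $n\ge7$ the heaviest isolated cut is a maximum cut of
$K_n$ \cite[Conjecture~5.1]{maric}. Our argument does not settle this. It would be
interesting to know whether the factorization~\eqref{eq:product} can also control the
non-isolated cuts.

\end{document}
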